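# Convex Preferences with State-Action-Dependent Discounting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask when lifetime utility with state-action-dependent discounting represents convex preferences. Shocks follow an irreducible finite Markov chain, the action set is compact and convex, the primitives are continuous, and eventual discounting holds. We show that lifetime utility is quasi-concave only if it is concave. For smooth primitives with action-dependent discounting, preferences are convex exactly when an explicit auxiliary Bellman equation has a bounded nonnegative solution. Without shocks, the curvature of stationary utility bounds how fast the discount factor can vary, and we find the best constant. For a nonzero state-independent reward and a nonconstant discount function, Epstein's sufficient conditions are also necessary for convexity under every eventually discounting multiplicative shock.

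*Keywords:* Dynamic programming, Endogenous time preference, Eventual discounting, Convex preferences

## 1. INTRODUCTION

Much of the analysis of dynamic programs rests on convex preferences. When discount factors are exogenous, a concave reward delivers them. Many models, however, let patience respond to choices. It falls with consumption in Uzawa (1968) and rises with investment in future-oriented capital in Becker and Mulligan (1997). The aggregator $r(a)+\beta(a)y$ is then not jointly concave in the action and the continuation value, and preferences may or may not be convex.

Yeh (2024) develops dynamic programming under eventual discounting, which allows discount factors to depend on states and actions and to exceed one. To obtain continuous policies, that paper assumes that the discounted expectation of every bounded continuous function is concave in the action (Conditions 3.2(v) and 4.1(vi)). Applied to the constants $\pm1$, this makes the expected discount factor affine in the action, which excludes the usual Uzawa and Becker–Mulligan specifications. We ask what convexity actually requires.

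We work with an irreducible finite chain of exogenous shocks, a compact convex action set, continuous primitives and eventual discounting. First, we show that convex preferences force lifetime utility itself to be concave. For smooth primitives with action-dependent discounting, this leads to an exact test: value function iteration on an auxiliary Bellman equation must stay finite. The test implies a second spectral radius condition, with inflated discount factors.

Without shocks, the restriction has a closed form. Let $\ell=r/(1-\beta)$ be the utility of a constant plan. If the action is scalar, the primitives are smooth and $\ell'>0$, convexity requires

$$-\frac{\ell''}{\ell'}\ \ge\ 2\left|\frac{d}{da}\log\frac{1+\sqrt\beta}{1-\sqrt\beta}\right|.$$

The strict inequality gives convexity locally. Increasing and decreasing impatience obey the same bound.

Next, we multiply a nonconstant discount function $b(a)$ by an exogenous shock, as in Examples 3.4 and 3.6 of Yeh (2024). Given a nonzero reward $u(a)$, preferences are convex for every eventually discounting shock process if and only if $-u$ and $b$ are log-convex. Finally, on noncompact action sets with bounded discount factors, convexity and a reward unbounded above rule out action-dependent discounting altogether.

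*Related literature.* Eventual discounting is studied by Stachurski and Zhang (2021) and Yeh (2024). Peng et al. (2026) extend the optimality and convergence results to abstract dynamic programs.

The conditions for convexity known to us are sufficient ones. Epstein (1983) uses the log-convexity conditions above (see also Obstfeld, 1990), and Lucas and Stokey (1984) assume a concave aggregator. Schumacher (2006) discusses the role of the sign of the reward in concavity of the Hamiltonian. Hirose and Ikeda (2008) study decreasing impatience in continuous time under curvature restrictions. Stern (2006) and Erol et al. (2011) analyze growth without concavity.

For additive utility, the step from quasi-concavity to concavity is due to Yaari (1977) and Debreu and Koopmans (1982); see Lara (2026) for recent work on such sums. Action-dependent discounting destroys additivity, so we argue differently, using the one-dimensional case of Brunn's concavity principle. We also use the least concave utility of Debreu (1976). Section 3 adapts the classical link between quadratic functionals, Riccati equations and frequency conditions (Willems, 1971).

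Section 2 describes the model and proves concavity. Section 3 gives the tests. Section 4 treats multiplicative shocks, Section 5 unbounded rewards, and Section 6 applications. Proofs are in the appendix.

## 2. LIFETIME UTILITY WITH EVENTUAL DISCOUNTING

**2.1. Preliminary.** We write $\rho$ for the spectral radius and $\mathbb 1$ for the vector of ones. A function is *log-convex* if it is positive and its logarithm is convex. Let $Q$ be a stochastic matrix on a set $\mathsf Z$ of shocks, and let $N(z):=\{z':Q(z,z')>0\}$. Sums over $z'$ run over $N(z)$. The action set is $\mathsf A$, and $r,\beta:\mathsf Z\times\mathsf A\to\mathbb R$ are the reward and the discount factor.

**Condition 2.1.**

- (i) $\mathsf Z$ is finite and $Q$ is irreducible,
- (ii) $\mathsf A\subset\mathbb R^d$ is compact and convex with nonempty interior, and
- (iii) $r$ and $\beta$ are continuous, and $\beta>0$.

**Assumption 2.1** (Eventual discounting). $\rho(\hat L)<1$, where $\hat L(z,z'):=\max_a\beta(z,a)\,Q(z,z')$.

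Both are maintained throughout Sections 2 and 3.

**2.2. Plans.** A *history* from $z$ is a path $(z_0,\dots,z_t)$ of positive probability with $z_0=z$. A *plan* assigns an action to each history. The plans from $z$ form a convex set $\mathsf P_z$, compact in the product topology. *Lifetime utility* is

$$U_z(p):=\mathbb E_z\sum_{t=0}^\infty\Big(\prod_{i<t}\beta(Z_i,a_i)\Big)r(Z_t,a_t)\qquad(p\in\mathsf P_z).\tag{1}$$

The $t$-th term is at most $\|r\|_\infty\|\hat L^t\mathbb 1\|_\infty$ in absolute value. Hence $U_z$ is continuous, and its range $I_z$ is a compact interval.

A plan consists of a current action $a$ and continuation plans $p^{z'}\in\mathsf P_{z'}$, and

$$U_z(p)=B\big(z,a,(U_{z'}(p^{z'}))_{z'}\big),\qquad B(z,a,v):=r(z,a)+\beta(z,a)\sum_{z'}Q(z,z')v_{z'}.\tag{2}$$

**2.3. Convexity.** Preferences are *convex* if every $U_z$ is quasi-concave.

**Theorem 2.1.** *The following statements are equivalent.*

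- (a) *Preferences are convex.*
- (b) *Every $U_z$ is concave.*
- (c) *There are continuous, strictly increasing, convex functions $\phi_z:I_z\to\mathbb R$ such that, for each $z$,*
$$\tilde B_z(a,w):=\phi_z\Big(B\big(z,a,(\phi_{z'}^{-1}(w_{z'}))_{z'}\big)\Big)$$
*is concave on $\mathsf A\times\prod_{z'\in N(z)}\phi_{z'}(I_{z'})$.*

The theorem needs neither differentiability nor monotonicity in the action. It includes the deterministic case, in which $\mathsf Z$ is a singleton.

**2.4. Dynamic Programming.** A *convex technology* consists of a compact convex Euclidean set $\mathsf X$ and correspondences $\Gamma(z,\cdot)$ from $\mathsf X$ to $\mathsf A\times\mathsf X^{N(z)}$. These are nonempty, continuous and compact-valued, with convex graphs. An endogenous state that enters $r$ or $\beta$ is treated as a coordinate of the action. The Bellman operator is

$$Tv(z,x):=\max_{(a,x')\in\Gamma(z,x)}B\big(z,a,(v(z',x'_{z'}))_{z'}\big).\tag{3}$$

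It preserves continuity, and $T^n$ has Lipschitz constant at most $\|\hat L^n\mathbb 1\|_\infty$. So its iterates converge to a unique continuous fixed point $v^*$.

Given $\phi$ as in Theorem 2.1, let $\mathcal V_\phi$ be the set of continuous $v$ such that each $v(z,\cdot)$ takes values in $I_z$ and each $\phi_z\circ v(z,\cdot)$ is concave.

**Proposition 2.1.**

- (a) *If preferences are convex, then $T\mathcal V_\phi\subset\mathcal V_\phi$ and $v^*\in\mathcal V_\phi$ for every convex technology. In particular, $v^*$ is concave in $x$. The maximizers in (3) form a convex set for each $v\in\mathcal V_\phi$.*
- (b) *If $v^*$ is quasi-concave in $x$ for every convex technology, then preferences are convex.*

## 3. NECESSARY AND SUFFICIENT CONDITIONS

**3.1. An Auxiliary Bellman Equation.** We now express convexity through derivatives of the primitives.

**Condition 3.1.**

- (i) $r(z,\cdot)$ and $\beta(z,\cdot)$ are $C^2$ on a neighborhood of $\mathsf A$ for all $z$, and
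- (ii) $\beta(z,\cdot)$ is nonconstant on $\mathsf A$ for some $z$.

Given $(z,a)$ and an expected continuation value $g$, set

$$m:=\nabla r+g\nabla\beta,\qquad q:=\nabla\beta,\qquad K:=-\nabla^2r-g\nabla^2\beta .$$

For $\theta\in[0,\infty]$, define

$$M(z,a,g,\theta):=\sup_{h\in\mathbb R^d,\ \xi\in\mathbb R}\Big\{2(m\cdot h+\beta\xi)-h^\top Kh+2\xi\,q\cdot h-\beta\xi^2/\theta\Big\}.$$

Here $\xi^2/\infty=0$, and $\theta=0$ means that $\xi$ is fixed at zero.

When $K$ is positive definite, write $\langle x,x'\rangle_K:=x^\top K^{-1}x'$ and $\|x\|_K^2:=\langle x,x\rangle_K$. Then, for finite $\theta$ with $\|q\|_K^2\theta<\beta$,

$$M=\|m\|_K^2+\frac{(\beta+\langle m,q\rangle_K)^2\,\theta}{\beta-\|q\|_K^2\,\theta}.\tag{4}$$

For functions $\tau(z,y)\in[0,\infty]$ with $y\in I_z$, define

$$S\tau(z,y):=\sup M\Big(z,\ a,\ \sum_{z'}Q(z,z')v_{z'},\ \sum_{z'}Q(z,z')\tau(z',v_{z'})\Big).$$

The supremum is over $a\in\mathsf A$ and $v_{z'}\in I_{z'}$ such that $B(z,a,v)=y$.

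**Theorem 3.1.** *If Condition 3.1 holds, the following statements are equivalent.*

- (a) *Preferences are convex.*
- (b) *$S^n0$ is finite everywhere for every $n$.*
- (c) *$S^n0$ increases to a bounded fixed point of $S$.*

*The implication (b)$\Rightarrow$(a) needs only Condition 3.1(i).*

The continuous state of this equation is a utility level, whatever the dimension of $\mathsf A$. Since $S$ preserves order, any finite $\tau\ge0$ with $S\tau\le\tau$ certifies convexity. If preferences are not convex, the iteration reaches $+\infty$ after finitely many steps.

**3.2. A Second Spectral Radius Condition.** Fix a stationary policy $\sigma:\mathsf Z\to\mathsf A$ with lifetime value $v_\sigma$. Evaluate $\beta,m,q,K$ at $a=\sigma(z)$ and $g=Qv_\sigma(z)$. If $K$ is positive definite, set

$$\tilde\beta_\sigma(z):=\frac{\big(|\beta+\langle m,q\rangle_K|+\|m\|_K\|q\|_K\big)^2}{\beta},\qquad \tilde L_\sigma(z,z'):=\tilde\beta_\sigma(z)Q(z,z').$$

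The Cauchy–Schwarz inequality gives $\tilde\beta_\sigma\ge\beta$, with equality when $q=0$.

We say that preferences are *convex near* an interior action if they are convex once $\mathsf A$ is replaced by some closed ball around it.

**Theorem 3.2.** *Let Condition 3.1 hold, and let $K$ be positive definite at every $z$ under $\sigma$.*

- (a) *If preferences are convex, then $\rho(\tilde L_\sigma)\le1$.*
- (b) *If $\mathsf Z$ is a singleton, $\sigma$ is interior and $\tilde\beta_\sigma<1$, then preferences are convex near $\sigma$.*

Eventual discounting makes lifetime utility finite. Convexity places a bound of the same kind on the larger factors $\tilde\beta_\sigma$, and part (b) shows that the threshold cannot be lowered.

**3.3. Preferences without Shocks.** Let $\mathsf Z$ be a singleton, so that $\beta<1$. Define

$$\ell:=\frac r{1-\beta},\qquad\kappa:=\log\frac{1+\sqrt\beta}{1-\sqrt\beta}.$$

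**Theorem 3.3.** *Let $\mathsf Z$ be a singleton.*

- (a) *If preferences are convex, then $\ell$ is concave. At every interior action where $r$ and $\beta$ have second-order Taylor expansions,*
$$-h^\top\nabla^2\ell\,h\ \ge\ 2\,|\nabla\ell\cdot h|\,|\nabla\kappa\cdot h|\qquad(h\in\mathbb R^d).\tag{5}$$
- (b) *If $r$ and $\beta$ are $C^2$ near an interior action, and (5) is strict there for all $h\ne0$, then preferences are convex near it.*
- (c) *If $d=1$, preferences are convex and $\ell$ is strictly increasing, then for interior $a_1<a_2$ the total variation of $\kappa$ on $[a_1,a_2]$ is at most*
$$\tfrac12\log\frac{\ell'_+(a_1)}{\ell'_-(a_2)}.$$

Part (c) assumes no smoothness, and part (b) shows that the constant 2 is best possible. For a scalar consumption good with $\ell'>0$, we have $|\kappa'|\ge|\beta'|/(1-\beta)$. So the elasticity of $1-\beta$ is, in absolute value, at most half the relative risk aversion of $\ell$.

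## 4. NECESSITY OF LOG-CONVEXITY

Let $\mathsf A$ satisfy Condition 2.1(ii), and let $u,b:\mathsf A\to\mathbb R$ be continuous with $b>0$. A *shock process* is an irreducible finite chain together with a function $\zeta:\mathsf Z\to(0,\infty)$. It defines the primitives

$$r(z,a)=u(a),\qquad\beta(z,a)=\zeta(z)b(a).$$

**Theorem 4.1.** *Suppose that $b$ is nonconstant and $u$ is not identically zero. Preferences are convex for every shock process satisfying Assumption 2.1 if and only if $u<0$ and both $-u$ and $b$ are log-convex.*

Sufficiency is the argument of Epstein (1983). For a single process these conditions are not necessary, as Example 6.2 shows. The proof of necessity uses discount factors above one, which eventual discounting permits.

## 5. UNBOUNDED REWARDS

Now drop compactness of $\mathsf A$ from Condition 2.1. Suppose that Assumption 2.1 holds on every compact convex subset of $\mathsf A$ with nonempty interior. Call preferences convex if they are convex on each such subset.

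**Theorem 5.1.** *In this setting, let $\beta$ be bounded and let preferences be convex.*

- (a) *If $r$ is unbounded above, then $\beta(z,\cdot)$ is constant for every $z$.*
- (b) *If $r$ is unbounded below, then $\beta(z,\cdot)$ is log-convex for every $z$.*

## 6. APPLICATIONS

**Example 6.1** (Uzawa Time Preferences). Consider the finite-state form of Example 3.4 of Yeh (2024). Let $c\in(0,\infty)$ and $\beta=\zeta(z)(1+c)^{-\psi}$, where $\psi>0$ and $\rho(\operatorname{diag}(\zeta)Q)\le1$. The reward is $c^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, or $\log c$ if $\gamma=1$. By Theorems 4.1 and 5.1(a), preferences are convex if and only if $\gamma>1$, however small $\psi$ is. $\square$

**Example 6.2** (Becker–Mulligan Time Preferences). The action is $(c,s)$, the reward is $u(c)$, and the discount factor is $\zeta(z)b(s)$. Let $b$ be positive, bounded, concave and strictly increasing. Such a $b$ is not log-convex. In the setting of Section 5, preferences are therefore never convex when $u$ is unbounded. This covers every CRRA reward on $(0,\infty)$, with any additive constant.

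Convexity can still hold locally. Remove the shocks, and let $u,b$ be $C^2$ with $u>0$, $u''<0$, $b''<0$ and $b<1$. At an interior constant plan, set $\eta:=b'^2/|b''|$ and $\nu:=u'^2/(u|u''|)$. Then $\langle m,q\rangle_K=\eta$ and $\|m\|_K^2\|q\|_K^2=\eta^2+\eta(1-b)\nu$. Hence $\tilde\beta_\sigma\le1$ is equivalent to

$$\eta\ \le\ \frac{b\,(1-\sqrt b)}{2\sqrt b+(1+\sqrt b)\,\nu}.$$

By Theorem 3.2, this is necessary for convexity, and its strict form is locally sufficient.

For instance, take $u=\sqrt c$ and $b(s)=\bar b-Ce^{-s}$, so that $\nu=1$ and $\eta=\bar b-b$. If $b=0.96$ at an interior action, convexity requires $\bar b<0.965$. $\square$

**Example 6.3** (Local Convexity Is Not Enough). On $(0,\infty)$, define $r$ and $\beta$ by $\ell=\log c$ and $\kappa=2+\frac14\arctan(\log c)$. Then (5) is strict everywhere. But $\beta$ is nonconstant and $r$ is unbounded above, so convexity fails on some compact interval. Tests at constant plans therefore cannot replace Theorem 3.1. $\square$

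## APPENDIX A

We use the following result of Debreu (1976).

**Theorem A.1** (Least concave utility). *Let $U$ be continuous and concave on a convex subset of a real topological vector space. Among the continuous concave functions that represent the same order as $U$, there is one of which every other is a concave transform.*

Fix $\bar a\in\mathsf A$. The *truncation* $p^{[n]}$ follows $p$ at dates $t<n$ and takes $\bar a$ afterwards. The map $p\mapsto p^{[n]}$ is affine, and $U_z(p^{[n]})\to U_z(p)$. So concavity and quasi-concavity need only be checked on truncated plans.

### A.1. Proofs in Section 2.

**Lemma A.1.** *Let $U_z$ be concave, with least concave representation $V$ and $J:=V(\mathsf P_z)$. Let $E$ be convex, and let $F:E\times J\to\mathbb R$ be continuous and nondecreasing in its second argument. If $(x,p)\mapsto F(x,V(p))$ is concave, then $F$ is concave.*

*Proof.* Restricting $x$ to a segment, we may take $E=[0,1]$. For $\lambda\in\mathbb R$, let $G_\lambda(w):=\max_x\{F(x,w)-\lambda x\}$. This function is continuous and nondecreasing. Also $G_\lambda\circ V$ is concave, being a partial maximum of a concave function.

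For $\varepsilon>0$, the function $G_\lambda\circ V+\varepsilon V$ is a continuous concave representation of the same order. Hence $G_\lambda(w)+\varepsilon w$ is concave in $w$, and so is $G_\lambda$.

Each $F(\cdot,w)$ is continuous and concave, so $F(x,w)=\inf_\lambda\{G_\lambda(w)+\lambda x\}$. This is an infimum of jointly concave functions. $\square$

*Proof of Theorem 2.1.* (a)$\Rightarrow$(b). Fix $z$. We may assume that $U_z$ is nonconstant. Then two truncated plans have different values. Passing between them one history at a time, we find two plans that differ at a single history and have different values.

Let $p_\alpha$, $\alpha\in[0,1]$, be the segment joining them, and put $f(\alpha):=U_z(p_\alpha)$. Choose $\lambda\in(\min f,\max f)$ and let $\chi(y):=-(\max\{\lambda-y,0\})^2$.

By irreducibility, there are histories $\omega_n$ that end at $z$, whose lengths tend to infinity and exceed the length of the distinguished history. For $p\in\mathsf P_z$, consider the plan that follows $p$ from $\omega_n$ onwards and $p_\alpha$ elsewhere. It is affine in $(\alpha,p)$, so its value $F_n(\alpha,p)$ is quasi-concave. By (2),

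$$F_n(\alpha,p)=f(\alpha)+D_n(\alpha)\,(U_z(p)-y_n).$$

Here $y_n\in I_z$ is the continuation value of $p_\alpha$ at $\omega_n$, which does not depend on $\alpha$. The weight $D_n(\alpha)$ is the probability of $\omega_n$ times the product of the discount factors along it.

At most one of these factors depends on $\alpha$. Along a subsequence, therefore, $D_n=\eta_n\delta$ for a fixed positive continuous function $\delta$ and constants $\eta_n>0$. Assumption 2.1 gives $\eta_n\to0$.

Take $n$ so large that $\max_\alpha F_n(\alpha,p)>\lambda$ for all $p$. For $y\le\lambda$, the set $\{F_n\ge y\}$ is convex, and its section at every $p$ is a nonempty interval. The right endpoint of the section is concave in $p$ and the left endpoint is convex. So its length $\Lambda_n(y,p)$ is concave in $p$. With $y_0<\min\{\lambda,\min F_n\}$, it follows that

$$\Phi_n(p):=\int_0^1\chi(F_n(\alpha,p))\,d\alpha=\chi(y_0)+\int_{y_0}^{\lambda}\chi'(y)\Lambda_n(y,p)\,dy$$

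is concave.

Since $\chi'$ is Lipschitz, uniformly in $p$ we have

$$\Phi_n(p)=\int_0^1\chi(f)\,d\alpha+\eta_nC\,(U_z(p)-y_n)+O(\eta_n^2),\qquad C:=\int_0^1\chi'(f)\,\delta\,d\alpha .$$

Here $C>0$ because $\min f<\lambda$. Subtracting constants and dividing by $\eta_nC$ exhibits $U_z$ as a limit of concave functions.

(b)$\Rightarrow$(c). Let $V_z=\phi_z\circ U_z$ be a least concave representation. The map $\phi_z$ is a strictly increasing bijection between intervals, so it is continuous. Since $U_z$ is concave, $\phi_z^{-1}$ is concave and $\phi_z$ is convex. By (2),

$$V_z(p)=\tilde B_z\big(a,(V_{z'}(p^{z'}))_{z'}\big),\tag{6}$$

and the left side is concave. Applying Lemma A.1 once for each $z'\in N(z)$ shows that $\tilde B_z$ is concave.

(c)$\Rightarrow$(a). The functions $V_z:=\phi_z\circ U_z$ satisfy (6), and $\tilde B_z$ is concave and nondecreasing in $w$. By induction on $n$, each $p\mapsto V_z(p^{[n]})$ is concave. So $V_z$ is concave and $U_z$ is quasi-concave. $\square$

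*Proof of Proposition 2.1.* (a) Let $v\in\mathcal V_\phi$. By (2), the objective in (3) takes values in $I_z$. After applying $\phi_z$, it becomes $\tilde B_z(a,(\phi_{z'}(v(z',x'_{z'})))_{z'})$, which is concave in $(a,x')$. So the maximizers form a convex set.

Maximization over a convex graph preserves concavity, so $Tv\in\mathcal V_\phi$. The set $\mathcal V_\phi$ is nonempty and closed, so it contains $v^*$. Concavity of $v^*$ follows because $\phi_z^{-1}$ is increasing and concave.

(b) Fix $n\ge1$. Let $\mathsf X$ consist of all maps into $\mathsf A$ from the words of length less than $n$ in the alphabet $\mathsf Z$. Let $\Gamma(z,x)$ be the single point with $a=x(\emptyset)$ and $x'_{z'}(\omega)=x(z'\omega)$, where $x$ is read as $\bar a$ on words of length $n$.

This is a convex technology, and $v^*(z,x)$ is the value of the truncated plan encoded by $x$. Thus $U_z$ is quasi-concave on truncated plans. $\square$

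### A.2. Proofs in Section 3.

A *perturbation of horizon $n$* assigns a vector in $\mathbb R^d$ to each history and vanishes at dates $t\ge n$. Let $\dot U_z$ and $\ddot U_z$ be the first and second derivatives of (1) at a plan $p$ in such a direction. Write $h$ for the initial vector, and set

$$\xi:=\sum_{z'}Q(z,z')\dot U_{z'},\qquad\Omega:=-\sum_{z'}Q(z,z')\ddot U_{z'},$$

evaluated at the continuation plans and perturbations. Differentiating (2) gives

$$\dot U_z=m\cdot h+\beta\xi,\qquad\ddot U_z=-h^\top Kh+2\xi\,q\cdot h-\beta\Omega,\tag{7}$$

with $g=\sum_{z'}Q(z,z')U_{z'}(p^{z'})$.

Define $\tau_n(z,p):=\sup\{2\dot U_z+\ddot U_z\}\in[0,\infty]$ over perturbations of horizon $n$. Put $\bar\tau_n:=\sum_{z'}Q(z,z')\tau_n(z',p^{z'})$. The continuation perturbations can be chosen independently, so $\bar\tau_n=\sup\{2\xi-\Omega\}$.

**Lemma A.2.** *Under Condition 3.1(i),*

$$\tau_{n+1}(z,p)=M(z,a,g,\bar\tau_n)\ge\beta\bar\tau_n\quad\text{and}\quad S^n0(z,y)=\sup\{\tau_n(z,p):U_z(p)=y\}.$$

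*Proof.* Taking $h=0$ shows that both $\tau_{n+1}$ and $M$ are at least $\beta\bar\tau_n$. This settles the first claim if $\bar\tau_n=\infty$.

If $\bar\tau_n<\infty$, the quadratic form $\Omega$ is nonnegative. If the linear form $\xi$ vanishes, then $\bar\tau_n=0$ and the claim follows from (7). Otherwise let $\psi:=\inf\{\Omega:\xi=1\}$. By homogeneity, $\inf\{\Omega:\xi=x\}=\psi x^2$, so $\bar\tau_n=1/\psi$. Substituting in (7) gives the first claim.

The function $M$ is nondecreasing and left-continuous in $\theta\in(0,\infty]$, being a supremum of continuous nondecreasing functions. We may therefore take suprema inside $M$ over continuation plans with prescribed values. The second claim follows by induction. $\square$

*Proof of Theorem 3.1.* Clearly (c) implies (b). Under (b), every $\tau_n(z,p)$ is finite, so scaling the perturbation shows that $\ddot U_z\le0$. Hence $U_z$ is concave on truncated plans, which gives (a).

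Suppose (a). By Theorem 2.1, $\ddot U_z\le0$ whenever the finitely many perturbed actions are interior. By continuity, this holds at every plan.

Choose $(z_0,a_0)$ with $q\neq0$. Since $g$ ranges over a bounded set, there is $\varepsilon>0$ with $\varepsilon\,q^\top Kq\le|q|^2$ at $(z_0,a_0)$ for all continuation plans. Taking $h=\varepsilon\xi q$ in (7) gives $\beta\Omega\ge\varepsilon|q|^2\xi^2$. Therefore $\bar\tau_n\le\beta/(\varepsilon|q|^2)$.

It follows that $\tau_n(z',p)$ is bounded uniformly in $n$ and $p$ for each $z'\in N(z_0)$. The inequality $\tau_{n+1}\ge\beta\bar\tau_n$ passes such a bound from any state to its successors. By irreducibility, it holds at all states.

By Lemma A.2, the increasing sequence $S^n0$ is bounded. Its limit is a fixed point because $M$ is nondecreasing and left-continuous in $\theta$. $\square$

**Lemma A.3.** *Let $\mathsf Z$ be a singleton, and let $r,\beta$ be $C^2$ near an interior action $a_0$. Suppose that, for some $\theta\in(0,\infty)$, we have $M(a,g,\theta)\le\theta$ for all $(a,g)$ near $(a_0,\ell(a_0))$. Then preferences are convex near $a_0$.*

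*Proof.* Since $r=(1-\beta)\ell$, lifetime utility is a weighted average of the numbers $\ell(a_t)$. On a small ball, all continuation values are thus close to $\ell(a_0)$. For that action set $S\theta\le\theta$, so $S^n0\le\theta$. Now apply (b)$\Rightarrow$(a) of Theorem 3.1. $\square$

*Proof of Theorem 3.2.* Put $P:=|\beta+\langle m,q\rangle_K|$ and $R:=\|m\|_K\|q\|_K$. For $\theta\in(0,\infty)$, maximizing over $h$ and the sign of $\xi$ gives

$$M=\sup_{\xi\ge0}\Big\{\|m\|_K^2+\|q\|_K^2\xi^2+2P\xi-\frac{\beta\xi^2}\theta\Big\}\ge\sup_{\xi\ge0}\Big\{2(P+R)\xi-\frac{\beta\xi^2}\theta\Big\}=\tilde\beta_\sigma\theta .$$

At $\theta=0$ we have $M=\|m\|_K^2$.

(a) Let $\tau(z)$ be the increasing limit of $\tau_n(z,\cdot)$ at the plan generated by $\sigma$. It is finite by Theorem 3.1. Lemma A.2 gives $\tau\ge\tilde L_\sigma\tau$ and $\tau(z)\ge\|m\|_K^2$.

If $m=0$ at every state, then $\tilde\beta_\sigma=\beta$ and Assumption 2.1 applies. Otherwise $\tau\ne0$. Multiplying by the positive left Perron vector of the irreducible matrix $\tilde L_\sigma$ gives $\rho(\tilde L_\sigma)\le1$.

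(b) If $q\ne0$, put $x:=\|q\|_K^2\theta\in(0,\beta)$. By (4), $M/\theta=R^2/x+P^2/(\beta-x)$, whose infimum over $x$ is $(P+R)^2/\beta<1$. If $q=0$, then $M=\|m\|_K^2+\beta\theta$ with $\beta<1$.

In both cases $M<\theta$ for some $\theta$ at which (4) is valid. This persists for nearby $(a,g)$, so Lemma A.3 applies. $\square$

*Proof of Theorem 3.3.* We have $r+\beta g=g+(1-\beta)(\ell-g)$. At a constant plan $g=\ell(a)$, so with $H:=-\nabla^2\ell$,

$$m=(1-\beta)\nabla\ell,\qquad h^\top Kh=(1-\beta)h^\top Hh+2(q\cdot h)(\nabla\ell\cdot h),\qquad q=\sqrt\beta\,(1-\beta)\nabla\kappa.\tag{8}$$

(a) By Theorem 2.1, $U$ is concave. So is $\ell$, its restriction to constant plans. This proves (5) when $\nabla\ell\cdot h=0$, and otherwise we normalize $\nabla\ell\cdot h=1$.

Perturb the constant plan by $x_th$ at dates $t\le n$. Then $U$ has a second-order expansion in this direction, with coefficients given by (7). Let $\xi_t$ be the first variation of utility from date $t$ onwards. By (7) and (8), $\xi_t=(1-\beta)x_t+\beta\xi_{t+1}$ and

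$$0\ge\ddot U=\sum_{t=0}^n\beta^t\Big[-(1-\beta)(h^\top Hh)\,x_t^2+2(q\cdot h)\,x_t(\xi_{t+1}-x_t)\Big].$$

Let $s=\pm\sqrt\beta$. Choose $x_t=s^{-t}/(1+s)$ for $t<n$ and $x_n=s^{-n}/(1-\beta)$. Then $\xi_t=s^{-t}$ for $t\le n$, and $\xi_{t+1}-x_t=x_t/s$ for $t<n$. Each of the first $n$ summands equals

$$(1+s)^{-2}\big[-(1-\beta)h^\top Hh+2(q\cdot h)/s\big],$$

and the last summand does not depend on $n$. Letting $n\to\infty$ shows that this bracket is nonpositive for both signs of $s$. By (8), this is (5).

(b) Strictness makes $H$ positive definite. We first find $\theta>0$ such that

$$h^\top Hh>(\nabla\ell\cdot h)^2/\theta+\theta(\nabla\kappa\cdot h)^2\qquad(h\ne0).\tag{9}$$

Let $e_1:=H^{-1/2}\nabla\ell$ and $e_2:=H^{-1/2}\nabla\kappa$. If either vanishes, a sufficiently small or large $\theta$ works. Otherwise take $\theta=|e_1|/|e_2|$. The largest eigenvalue of $e_1e_1^\top/\theta+\theta e_2e_2^\top$ is then

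$$|e_1||e_2|+|e_1\cdot e_2|=\max_{|x|=1}2|e_1\cdot x||e_2\cdot x|<1,$$

which proves (9).

Now consider the quadratic form

$$W(h,\xi):=-h^\top Kh+2\xi\,q\cdot h-\beta\xi^2/\theta+(m\cdot h+\beta\xi)^2/\theta .$$

With $x:=\nabla\ell\cdot h$ and $k:=\nabla\kappa\cdot h$, (8) gives

$$W=-(1-\beta)\Big[h^\top Hh-x^2/\theta-\theta k^2+\big(\sqrt\beta\,(\xi-x)-\theta k\big)^2/\theta\Big].$$

By (9), $W$ is negative definite, and it remains so for nearby $(a,g)$. There $M\le\sup_y\{2y-y^2/\theta\}=\theta$, so Lemma A.3 applies.

(c) Since $U$ is concave, $r+y\beta$ is concave for every $y$ in the nondegenerate range of $U$. Hence $r$ and $\beta$ are differences of concave functions. They are locally Lipschitz in the interior and have second-order expansions almost everywhere. In particular, $\kappa$ is locally Lipschitz.

The function $-\log\ell'_+$ is finite and nondecreasing in the interior. By (5), its derivative is at least $2|\kappa'|$ almost everywhere. Integrating over $(a_1,a_2)$ proves the claim. $\square$

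### A.3. Proofs in Section 4.

**Lemma A.4.** *Let $b$ be positive and continuous on a convex set. If $\prod_{i=1}^nb(a_i)$ is concave for every $n$, then $b$ is constant. If $b(a_1)b(a_2)$ is convex, then $b$ is log-convex.*

*Proof.* In the first case $b^n$ is concave, so $b(\alpha a+(1-\alpha)a')\ge\alpha^{1/n}b(a)$ for $\alpha\in(0,1)$. Letting $n\to\infty$ and then $\alpha\to0$ gives $b(a')\ge b(a)$ for all $a,a'$.

In the second case, compare $(a,a')$ and $(a',a)$ with their midpoint. This gives $b((a+a')/2)^2\le b(a)b(a')$, and continuity completes the proof. $\square$

*Proof of Theorem 4.1.* Let $G_n(a_0,\dots,a_n):=u(a_n)\prod_{i<n}b(a_i)$. If $-u$ and $b$ are log-convex, then $-G_n$ is log-convex and $G_n$ is concave. Lifetime utility is a sum of positive multiples of such terms, so it is concave.

Conversely, suppose that preferences are convex for every admissible process, and fix $n\ge1$. Let the shock cycle deterministically through $0,1,\dots,n$. Set $\zeta(z)=\lambda$ for $z<n$ and $\zeta(n)=\lambda^{-n-1}$. Then $\rho(\hat L)^{n+1}=(\max b)^{n+1}/\lambda$, so Assumption 2.1 holds for large $\lambda$. By Theorem 2.1, $U_0$ is concave.

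For $t=k(n+1)+j$ with $0\le j\le n$, the coefficient of $G_t$ in $U_0$ is $\lambda^{j-k}$. Hence $\lambda^{-n}U_0\to G_n$ as $\lambda\to\infty$, and $G_n$ is concave.

If $u$ were positive somewhere, Lemma A.4 would make $b$ constant. So $w:=-u\ge0$. As $w$ is positive somewhere, the same lemma shows that $b$ is log-convex.

Choose a segment $a_\alpha$ on which $b$ is nonconstant. The convex function $\log b(a_\alpha)$ has a nonzero derivative $\mu$ at some interior point $\alpha_0$. For every $x\in\mathbb R$,

$$\Big(b(a_{\alpha_0+x/(n\mu)})\big/b(a_{\alpha_0})\Big)^n\to e^x .$$

The function $w(a)b(a')^n$ is convex for every $n$, so $w(a)e^x$ is convex on $\mathsf A\times\mathbb R$. Therefore

$$w\Big(\frac{a+a'}2\Big)\le\inf_x\frac{w(a)e^x+w(a')e^{-x}}2=\sqrt{w(a)w(a')}.$$

If $w(a)=0$, iterating this inequality gives $w=0$ at $a'+2^{-k}(a-a')$ for all $k$. By continuity $w(a')=0$ for every $a'$, a contradiction. Thus $w>0$, and $w$ is log-convex. $\square$

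### A.4. Proofs in Section 5.

*Proof of Theorem 5.1.* Choose $z^*$ and actions $a_k$ such that $r(z^*,a_k)\to+\infty$ in case (a), or $r(z^*,a_k)\to-\infty$ in case (b). Fix $z$ and $n$. By irreducibility, some history from $z$ ends at $z^*$ and visits $z$ at least $n$ times before its last date.

Consider the plan that takes $x_1,\dots,x_n$ at $n$ of those visits, takes $a_k$ at the full history, and takes $\bar a$ everywhere else. Finitely many actions always lie in a compact convex subset of $\mathsf A$ with nonempty interior. So Theorem 2.1 shows that the value of this plan is concave in $(x_1,\dots,x_n)\in\mathsf A^n$.

Since $\beta$ is bounded, for fixed $x_1,\dots,x_n$ this value is

$$C\,r(z^*,a_k)\prod_{i=1}^n\beta(z,x_i)+O(1)\qquad(k\to\infty),$$

where $C>0$ does not depend on $k$ or the $x_i$. Divide by $|r(z^*,a_k)|$ and let $k\to\infty$. The product is concave in case (a) and convex in case (b). Lemma A.4 gives both conclusions. $\square$
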